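# The Curses of Future and History Are Quasi-polynomial under Two-sided Latent Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much data off-policy evaluation (OPE) needs in a POMDP when coverage holds only over the latent state. Future-dependent value functions were introduced to obtain guarantees from such coverage, but the known guarantees also need belief coverage, outcome coverage and realizable function classes. We show that none of these is needed to avoid exponential dependence on the horizon $H$. Suppose the latent-state and action density ratios of two memoryless policies lie in $[1/C,C]$. For every fixed number of latent states, $\exp(\mathrm{poly}(C,\log(H/\epsilon)))$ episodes then suffice for accuracy $\epsilon$, with arbitrary observation spaces and time-varying dynamics. A quasi-polynomial rate is also necessary, even at constant accuracy, and its degree cannot be bounded by a universal constant. If the latent-state ratio is bounded only from above, $\exp(\widetilde\Omega(\sqrt H))$ episodes can be required. The upper bound rests on a variation inequality for martingales of finite-state Markov chains.

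## 1 Introduction and Related Works

In OPE we observe episodes of a behavior policy $\pi_b$ and wish to know the return of an evaluation policy $\pi_e$. Importance sampling (IS) works in any environment, but its variance can grow exponentially with $H$. In MDPs this cost can be replaced by the ratio between the state distributions of the two policies.

In a POMDP that ratio is defined over a state the learner never sees. Uehara et al. (2023) introduced *future-dependent value functions* (FDVFs) to make use of it. Zhang and Jiang (2024) observed that the resulting bound contains two further quantities that can be exponential, one tied to futures and one to histories. They controlled these by assuming *outcome coverage* and *belief coverage*, which ask futures and histories to be informative about the latent state. Later guarantees keep assumptions of this kind, or use smoothness and forgetting instead (Zhang and Jiang, 2025; Luo et al., 2026; Zhu and Lu, 2026). This leaves the motivating question open: *what is the sample complexity of OPE when latent coverage is all we have?*

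For a bounded number $S$ of latent states and two-sided coverage, the answer is quasi-polynomial. Our contributions are:

1. **Both curses are at most quasi-polynomial** (Section 4). Approximate FDVFs and approximate effective history weights of quasi-polynomial range always exist. The belief and outcome matrices may be singular, and latent states may be arbitrarily rare.
2. **No function approximation is needed** (Section 5). An estimator given only the two policies, $S$ and $C$ has quasi-polynomial sample complexity, independent of the numbers of observations and actions. To our knowledge, the best earlier bound under this assumption was the exponential one of IS.
3. **Quasi-polynomial is necessary** (Section 6). For every $d$ there are constants $S,C$ for which constant accuracy requires $2^{(\log H)^{d/4}}$ episodes. Dropping the lower bound on either density ratio raises the cost to $\exp(H^{\Omega(1)})$.

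Appendix A discusses further related work and the origins of the techniques.

## 2 Preliminaries

**POMDP Setup.** We use the finite-horizon model of Zhang and Jiang (2024). An episode starts at $s_1\sim d_1$. At step $h\in[H]$, the latent state $s_h\in\mathcal S_h$ emits $o_h$, the agent takes $a_h$ and receives $r_h=R(o_h,a_h)\in[0,1]$, and $s_{h+1}$ is drawn given $(s_h,a_h)$. The dynamics may depend on $h$. All spaces are finite and $|\mathcal S_h|\le S$. The *history* $\tau_h$ lists the observations and actions before step $h$, and the *future* $f_h$ lists those from step $h$ on. The belief $\mathbf b(\tau_h)$ is the conditional law of $s_h$ given $\tau_h$.

**Off-policy Evaluation.** Both policies are known and memoryless. We write $\mathbb E_b,\mathbb E_e$ for expectations under them, $d_h^b,d_h^e$ for the laws of $s_h$, and $\mu_h=\pi_e(a_h|o_h)/\pi_b(a_h|o_h)$. The goal is to estimate $J=\mathbb E_e\sum_h r_h$ to accuracy $\epsilon\in(0,1)$ from $n$ independent episodes of $\pi_b$.

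**Assumption 1 (Two-sided latent coverage).** For some $C\ge2$ and all $h,s,o,a$,
$$C^{-1}\pi_b(a|o)\le\pi_e(a|o)\le C\pi_b(a|o),\qquad C^{-1}d_h^b(s)\le d_h^e(s)\le Cd_h^b(s).$$

The assumption involves only the two given policies and puts no lower bound on $d_h^b(s)$. We discard states and actions of probability zero.

**Weighted Chains.** Our upper bounds use only the following structure. A *weighted chain* draws $s_1\sim d_1$ and then $(x_h,s_{h+1})\sim K_h(\cdot,\cdot|s_h)$, where $x_h$ is an observed symbol from a finite set. The symbol determines $r_h\in[0,1]$ and $\mu_h\in[1/C,C]$, with $\mathbb E[\mu_h|s_h]=1$. The laws $b$ and $e$ are generated by the kernels $K_h$ and $\mu_hK_h$. A POMDP is the case $x_h=(o_h,a_h)$, and the definitions above extend verbatim.

**Other Notation.** For $v:\mathcal S_{h+1}\to\mathbb R$, define functions on $\mathcal S_h$ by
$$(Pv)(s_h)=\mathbb E_b[v(s_{h+1})|s_h],\qquad (Qv)(s_h)=\mathbb E_e[v(s_{h+1})|s_h],\qquad D=Q-P.$$
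The step of an operator is determined by its argument. We let $\bar r_h(s_h)=\mathbb E_e[r_h|s_h]$. The letter $c$ denotes absolute constants, which may differ between occurrences.

## 3 Future-dependent Value Functions

For a function $V$ of futures, let $u_h(s_h)=\mathbb E_b[V(f_h)|s_h]$ and $u_{H+1}=0$. The latent Bellman residual of $V$ at step $h$ is
$$\mathcal B^{\mathcal S}V=\bar r_h+Qu_{h+1}-u_h.$$
An FDVF is a function whose residuals all vanish. Telescoping, as in Zhang and Jiang (2024, Lemma 1), gives
$$J-\mathbb E_b[V(f_1)]=\sum_{h=1}^H\mathbb E_e[(\mathcal B^{\mathcal S}V)(s_h)].\tag{1}$$
On the history side, Zhang and Jiang construct *effective history weights* by solving $\mathbb E_b[w(\tau_h)\mathbf b(\tau_h)]=d_h^e$. Outcome and belief coverage bound the solutions $V$ and $w$. Latent coverage cannot bound exact solutions.

**Example 1.** The state is a uniform bit. Action $0$ keeps it and action $1$ redraws it uniformly. It is observed only at step $H$, where it is the reward. Let $\pi_b(1)=1/2$ and $\pi_e(1)=1/4$, so Assumption 1 holds with $C=2$. The values of the two initial states differ by $(3/4)^{H-1}$, while their future laws are at total variation distance $2^{-(H-1)}$. Hence every FDVF has $\|V\|_\infty\ge\frac12(3/2)^{H-1}$.

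By (1), however, small residuals are enough. This raises two questions.

1. **(Q1)** How large must *approximate* FDVFs and history weights be?
2. **(Q2)** They depend on the unknown POMDP. Can we use them without a function class that contains them?

## 4 Boundedness of Approximate FDVFs and History Weights

We begin with **Q1**. Write
$$\kappa(S)=\big(CS\log(eH)\big)^{cS^4}.$$

**Theorem 1.** Consider a weighted chain satisfying Assumption 1, and let $\epsilon\in(0,1)$.

(a) There is a function $V$ of futures with
$$\sum_{h=1}^H\mathbb E_e\big|(\mathcal B^{\mathcal S}V)(s_h)\big|\le\epsilon,\qquad\|V\|_\infty\le(2H/\epsilon)^{\kappa(S)}.$$

(b) For every $h$ there is a function $w$ of histories with
$$\big\|\mathbb E_b[w(\tau_h)\mathbf b(\tau_h)]-d_h^e\big\|_1\le\epsilon,\qquad\|w\|_\infty\le(2HS/\epsilon)^{\kappa(S^2)}.$$

The proof has two ingredients, described next. All proofs for this section are in Appendix B.

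### 4.1 Martingales with Few States Have Small Variation

The expected absolute increments of a bounded martingale can sum to order $\sqrt H$ over $H$ steps. Martingales of chains with few states vary much less.

**Lemma 2.** Let $(s_t)_{t=0}^T$ be a time-inhomogeneous Markov chain with at most $S$ states at each time, and let $X_t=v_t(s_t)$ be a martingale in its filtration. For every $p\in(1,2]$,
$$\sum_{t<T}\mathbb E|X_{t+1}-X_t|^p\le\Big(\frac{cS}{p-1}\Big)^S\,\mathbb E|X_T-X_0|^p.$$

The constant depends neither on $T$ nor on the state probabilities, which is what allows rare states. From now on take $p=1+1/\log(eH)$, and give functions on $\mathcal S_h$ the norm $\|\cdot\|$ of $L^p(d_h^e)$.

**Lemma 3.** Under Assumption 1, with $W=6C^3(cS\log(eH))^S$, every $y:\mathcal S_h\to\mathbb R$ satisfies
$$\sum_{j=0}^{h-2}\|DQ^jy\|\le W\|y\|,\qquad\sum_{j=0}^{h-2}\|DP^jy\|\le W\|y\|.$$

### 4.2 From Small Variation to Bounded FDVFs

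Define the *cost* of $u:\mathcal S_h\to\mathbb R$ as
$$\operatorname{cost}(u)=\min\{\|g\|_\infty:\ \mathbb E_b[g(f_h)|s_h]=u(s_h)\text{ for all }s_h\},\tag{2}$$
with value $\infty$ if there is no such $g$. Applying $P$ does not increase cost. Applying $Q$ or $D$ multiplies it by at most $C$. The IS construction applies $Q$ at every step and pays $C^H$.

We instead follow the free orbit $y,Py,P^2y,\dots$ over a short stretch, and propagate the corrections $DP^jy$ recursively. The recursive call has one more cheap direction available, namely the orbit itself. After $S$ levels the cheap directions span the whole space, and the recursion stops. The argument is purely linear-algebraic.

**Proposition 4.** Let $\mathcal X_1,\dots,\mathcal X_T$ be real normed spaces of dimension at most $S$. For each $t<T$, let $P,Q:\mathcal X_t\to\mathcal X_{t+1}$ be linear, and put $D=Q-P$. Let $\operatorname{cost}:\mathcal X_t\to[0,\infty]$ be subadditive and absolutely homogeneous. Suppose that, for some $C,W\ge2$, all $t$ and all $y\in\mathcal X_t$, the following hold wherever the terms are defined:

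- (A1) $\|Qy\|\le\|y\|$.
- (A2) $\sum_{j\ge0}\|DQ^jy\|\le W\|y\|$ and $\sum_{j\ge0}\|DP^jy\|\le W\|y\|$.
- (A3) $\operatorname{cost}(Py)\le\operatorname{cost}(y)$, and $\operatorname{cost}(Qy),\operatorname{cost}(Dy)\le C\operatorname{cost}(y)$.

Let $y_t\in\mathcal X_t$ have $\|y_t\|\le1$ and $\operatorname{cost}(y_t)\le C$. For every $\epsilon\in(0,1)$ there are $u_t\in\mathcal X_t$ such that, with $Qu_0:=0$,
$$\sum_{t=1}^T\|y_t+Qu_{t-1}-u_t\|\le\epsilon,\qquad\max_t\operatorname{cost}(u_t)\le(2T/\epsilon)^{W^{cS^3}\log(CT)}.$$

Condition (A2) concerns only orbits of $P$ alone and of $Q$ alone. This is why we need no coverage of policies that mix or alternate between $\pi_b$ and $\pi_e$.

## 5 A New Algorithm without Function Approximation

We turn to **Q2**. The disjoint union of two weighted chains satisfying Assumption 1 satisfies it with the same $C$. Theorem 1, applied to the union, gives one bounded function that is an approximate FDVF for both chains. So two chains with close behavior laws have close values, and it suffices to fit the behavior law. A compression step first removes the observation space.

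1. **Compress.** Replace step $h$ of each episode by a symbol $(\tilde\mu_h,\tilde r_h)\in\{1/C,C\}\times\{0,1\}$. Draw all coordinates independently given the episode, with means $\mu_h$ and $r_h$.
2. **Fit.** Let $\mathcal M$ be the set of all weighted chains on these four symbols that have at most $S$ states per step and satisfy Assumption 1. Choose $\widehat M$ by minimum distance estimation over a finite net of $\mathcal M$.
3. **Evaluate.** Return the value $\widehat J$ of $\widehat M$.

**Theorem 5.** For every POMDP satisfying Assumption 1, the estimator satisfies $|\widehat J-J|\le\epsilon$ with probability at least $1-\delta$ whenever
$$n\ \ge\ (2H/\epsilon)^{(CS\log(eH))^{cS^4}}\log(2/\delta).$$

See Appendix C for the net and the proof. The FDVF appears only in the analysis. The algorithm never has to find it or identify the latent states.

## 6 Lower Bounds

The quasi-polynomial form of Theorem 5 cannot be improved to a polynomial.

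**Theorem 6.** Fix an integer $d\ge1$. For all sufficiently large $H$, there are two POMDPs with two actions and a common pair $(\pi_b,\pi_e)$ that satisfy Assumption 1 with $S=12^d$ and $C=100^d$, such that the following holds. Any estimator with error at most $1/10$ with probability at least $2/3$ on both needs
$$n\ge2^{(\log H)^{d/4}}.$$

The construction uses rare states. A small machine repeatedly attempts a task that seldom succeeds. Given success, a hidden sign is almost preserved under $\pi_e$. Under $\pi_b$, the sign shows up only in interactions of high order among the inputs. Composing $d$ such machines multiplies these orders.

The usual notion of coverage bounds density ratios only from above. Each lower bound in Assumption 1 is needed.

**Proposition 7.** For the accuracy and confidence of Theorem 6, the following hold.

(a) There are instances with $S=2$, $\mu_h\le2$ and $d_h^e/d_h^b\in[1/3,3]$ that require $n\ge2^{H-1}/3$.

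(b) For every $\ell\ge1$ and $H=\ell4^\ell/2+1$, there are instances with $S=4$, $\mu_h\in[1/2,3/2]$ and $d_h^e/d_h^b\in[2^{-\ell}/3,\,6]$ that require
$$n\ge\tfrac13\exp(2^{\ell-1})=\exp\big(\Omega(\sqrt{H/\log H})\big).$$

Part (b) also shows that, under Assumption 1, $\log n$ must in general grow polynomially with $C$. The proofs are in Appendix D.

## 7 Conclusion and Future Work

With boundedly many latent states, two-sided latent coverage makes the worst-case sample complexity of OPE quasi-polynomial in the horizon. Conditions such as belief and outcome coverage are thus unnecessary for avoiding exponential cost, while some further condition is necessary for a polynomial guarantee. Finite-memory policies are included through the reduction of Zhang and Jiang (2024), provided that $S$ and Assumption 1 refer to state–memory pairs.

Two questions remain open. The power of $\log H$ is $O(S^4)$ in our upper bound and $\Omega(\log S)$ in our lower bound. Our estimator also searches an exponentially large net, and we do not know whether quasi-polynomial running time is possible.

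## References

- A. Ahmadinejad, J. Kelner, J. Murtagh, J. Peebles, A. Sidford, S. Vadhan. High-precision estimation of random walks in small space. FOCS, 2020.
- M. Braverman, A. Rao, R. Raz, A. Yehudayoff. Pseudorandom generators for regular branching programs. *SIAM J. Comput.*, 2014.
- J. Brody, E. Verbin. The coin problem and pseudorandomness for branching programs. FOCS, 2010.
- E. Chattopadhyay, P. Hatami, O. Reingold, A. Tal. Improved pseudorandomness for unordered branching programs through local monotonicity. STOC, 2018.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- Y. Hu, S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.*, 2023.
- P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.
- Y. Luo, P. Zhou, Z. Qin, J. Wang, Z. Fu, Y. Liu, C. Chen. Revealing after overwriting: An exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063, 2026.
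- O. Reingold, T. Steinke, S. Vadhan. Pseudorandomness for regular branching programs via Fourier analysis. arXiv:1306.3004, 2013.
- J. Steinberger. The distinguishability of product distributions by read-once branching programs. CCC, 2013.
- M. Uehara, H. Kiyohara, A. Bennett, V. Chernozhukov, N. Jiang, N. Kallus, C. Shi, W. Sun. Future-dependent value-based off-policy evaluation in POMDPs. NeurIPS, 2023.
- Y. Zhang, N. Jiang. On the curses of future and history in future-dependent value functions for off-policy evaluation. NeurIPS, 2024. arXiv:2402.14703.
- Y. Zhang, N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. ICLR, 2025.
- Y. Zhu, Y. Lu. A covering framework for offline POMDPs learning using belief space metric. arXiv:2603.03191, 2026.

## A Related Literature

**OPE in POMDPs.** The closest work is Zhang and Jiang (2024). Their guarantees are fully polynomial and allow large latent spaces and deterministic targets, at the price of belief coverage, outcome coverage and function approximation. Their assumptions and ours are incomparable. Zhang and Jiang (2025) handle history-dependent targets using a realizable model class and revealing conditions. Zhu and Lu (2026) use smoothness and forgetting in belief space, and Hu and Wager (2023) obtain minimax rates under mixing. The exponential lower bounds of Jajoo (2026) and Luo et al. (2026) use behavior policies with memory, whereas ours use i.i.d. actions. Luo et al. also derive a guarantee from value representations shared by all candidate models. Section 5 uses a similar principle, with the shared representation constructed rather than assumed.

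**Branching Programs.** Lemma 2 is related to the coin theorem (Brody and Verbin, 2010; Steinberger, 2013) and to Fourier growth bounds for bounded-width branching programs (Reingold et al., 2013; Chattopadhyay et al., 2018). For general programs, those bounds concern Boolean outputs and depend on the length. We need a relative $L^p$ bound that is uniform over state probabilities. Induction on width comes from that literature, and our two-copy argument is a stopping-time version of the weight lemma of Braverman et al. (2014). The last step of Proposition 4 is iterative refinement, used for random walks by Ahmadinejad et al. (2020). Proposition 7 uses the familiar combination lock and tribes constructions.

## B Proofs for Section 4

### B.1 Proof of Lemma 2

Write $\Delta_t=X_{t+1}-X_t$. A *region of width $r$* is a sequence of state sets $A_t$ with $|A_t|\le r$. Start the chain from any fixed state at a time $t_0<T$. Let $\zeta$ be the first $t>t_0$ with $s_t\notin A_t$ or $t=T$. We prove by induction on $r$ that
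$$\mathbb E\sum_{t_0\le t<\zeta}|\Delta_t|^p\le\Lambda_r\,\mathbb E|X_\zeta-X_{t_0}|^p,\qquad\Lambda_0=1,\quad\Lambda_r=\frac{cr}{p-1}\Lambda_{r-1}.\tag{3}$$
The lemma follows by taking $r=S$ and averaging over $s_0$. For $r=0$ we have $\zeta=t_0+1$, so (3) is immediate. Let $r\ge1$.

**Stages.** Shift $X$ so that $X_{t_0}=0$. Let $L_0=(\mathbb E|X_\zeta|^p)^{1/p}$. If $L_0=0$, the stopped martingale vanishes and we are done. Otherwise put $L_j=2^jL_0$ and
$$\nu_{-1}=t_0,\qquad\nu_j=\zeta\wedge\min\{t\ge t_0:|X_t|>L_j\}\quad(j\ge0).$$
Stage $j$ runs from $\nu_{j-1}$ to $\nu_j$.

Condition on the past up to the start of a nonempty stage $j$, and write $L=L_j$ and $\nu=\nu_j$. By the Markov property, the stage runs from a fixed state until it exits the region $A_t'=\{s\in A_t:|v_t(s)|\le L\}$. We claim that, conditionally,
$$\mathbb E\sum_{t\text{ in the stage}}|\Delta_t|^p\le cr\Lambda_{r-1}\big(L^p+\mathbb E|X_\nu|^p\big).\tag{4}$$

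**Cutting a stage into pieces.** Let $m_t=\Pr(\nu>t)$. For $i\ge0$, *epoch* $i$ is the deterministic interval of times, from the start of the stage on, with $2^{-i-1}<m_t\le2^{-i}$. Whenever $m_t>0$, mark a state $s_t^*$ with
$$\Pr(s_t=s_t^*,\ \nu>t)\ge m_t/r.$$
Cut the path at $\nu$, and at every earlier time that starts an epoch or has $s_t=s_t^*$.

The cuts are successive exits from a region of width $r-1$. This region is $A_t'\setminus\{s_t^*\}$, except that it is empty at epoch starts and when $m_t=0$. Let $Y$ denote the increment of $X$ over a piece. The strong Markov property and the induction hypothesis give
$$\mathbb E\sum_{t\text{ in the stage}}|\Delta_t|^p\le\Lambda_{r-1}\,\mathbb E\sum_{\text{pieces}}|Y|^p.\tag{5}$$

**One epoch.** Fix a nonempty epoch $[a,b)$ and condition on $\nu>a$. Let $Z_t=X_{t\wedge\nu}$ for $t\in[a,b]$. Take an independent copy of the conditioned path, with stopped martingale $Z'$. Let $a=T_0\le T_1\le\cdots$ be the successive cuts of the first path, held constant once they reach $b\wedge\nu$. These are bounded stopping times, and $|Z-Z'|$ is a submartingale in the joint filtration.

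For $k\ge1$, let $E_k$ be the event that $T_k<b\wedge\nu$ and that, at time $T_k$, the copy has not stopped and is at the marked state. On $E_k$ both paths are at that state, so $Z_{T_k}=Z'_{T_k}$.

Condition on a whole first path with $T_k<b\wedge\nu$. Then $T_k$ and $T_{k+1}$ are deterministic, and $E_k$ has probability at least $m_{T_k}/(rm_a)\ge1/(2r)$. Given $E_k$ as well, $Z'_{T_{k+1}}$ has mean $Z_{T_k}$. Using Jensen's inequality on $E_k$ and the submartingale property on its complement,
$$\mathbb E|Z_{T_{k+1}}-Z'_{T_{k+1}}|-\mathbb E|Z_{T_k}-Z'_{T_k}|\ \ge\ \frac1{2r}\,\mathbb E|Z_{T_{k+1}}-Z_{T_k}|.$$
The left sides sum to at most
$$\mathbb E|Z_b-Z_b'|-\mathbb E|Z_a-Z_a'|\le2\,\mathbb E|Z_b-Z_a|.$$
The first piece satisfies $\mathbb E|Z_{T_1}-Z_a|\le\mathbb E|Z_b-Z_a|$. So the pieces of this epoch have $\mathbb E\sum|Y|\le5r\,\mathbb E|Z_b-Z_a|$.

**Summing over epochs.** Epoch $i$ is reached with probability at most $2^{-i}$. Its increment has magnitude at most $2L$, unless the stage ends in it, in which case the magnitude is at most $L+|X_\nu|$. Therefore
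$$\mathbb E\sum_{\text{pieces}}|Y|\le5r\,(4L+\mathbb E|X_\nu|).$$
All pieces but the last have $|Y|\le2L$, and the last has $|Y|\le L+|X_\nu|$. Hence
$$\mathbb E\sum_{\text{pieces}}|Y|^p\le5r(2L)^{p-1}(4L+\mathbb E|X_\nu|)+\mathbb E(L+|X_\nu|)^p\le cr\big(L^p+\mathbb E|X_\nu|^p\big).$$
With (5), this proves (4).

**Summing over stages.** Let $X^*=\max_{t_0\le t\le\zeta}|X_t|$. A stage $j\ge1$ is nonempty only if $L_j<2X^*$. If a nonempty stage $j$ is followed by the nonempty stage $j'$, then $|X_{\nu_j}|\le L_{j'}$. For the last nonempty stage, $|X_{\nu_j}|\le X^*$. Thus, on every path,
$$\sum_{j\text{ nonempty}}\big(L_j^p+|X_{\nu_j}|^p\big)\le c\big(L_0^p+(X^*)^p\big).$$
Doob's inequality gives $\mathbb E(X^*)^p\le(p/(p-1))^pL_0^p\le6L_0^p/(p-1)$. Summing (4) over stages proves (3). ∎

### B.2 Proof of Lemma 3

Let $v_i=Q^{h-i}y$ for $i\le h$. Under $e$, the process $v_i(s_i)$ is a martingale; call its increments $\Delta_i$. Since $\mathbb E_e[1-1/\mu_i\,|\,s_i]=0$,
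$$(Dv_{i+1})(s_i)=\mathbb E_e[(1-1/\mu_i)\Delta_i\,|\,s_i].$$
So $\|Dv_{i+1}\|\le C(\mathbb E_e|\Delta_i|^p)^{1/p}$. By Hölder's inequality, Lemma 2 and $H^{1-1/p}\le e$,
$$\sum_{i<h}\|Dv_{i+1}\|\le eC\Big(\sum_{i<h}\mathbb E_e|\Delta_i|^p\Big)^{1/p}\le2eC\,(cS\log(eH))^S\|y\|.$$
For $v_i=P^{h-i}y$, argue in the same way under $b$, using $Dv_{i+1}=\mathbb E_b[(\mu_i-1)\Delta_i|s_i]$. This gives the same bound in the norms $L^p(d_i^b)$. By Assumption 1, converting each side to $L^p(d_i^e)$ costs a factor of at most $C$. ∎

### B.3 Proof of Proposition 4

A *path* on $[a,b]$ is a sequence $u_t\in\mathcal X_t$, $a\le t\le b$. Define its defect and variation by
$$\operatorname{def}(u)=\sum_{a\le t<b}\|u_{t+1}-Qu_t\|,\qquad\operatorname{var}(u)=\sum_{a\le t<b}\|Du_t\|.$$
Its cost is $\max_t\operatorname{cost}(u_t)$. A path is the sum of the $Q$-orbit of $u_a$ and the $Q$-orbits of the vectors $u_{t+1}-Qu_t$. So (A1) and (A2) give
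$$\|u_t-Q^{t-a}u_a\|\le\operatorname{def}(u),\qquad\operatorname{var}(u)\le W\big(\|u_a\|+\operatorname{def}(u)\big).\tag{6}$$
For a $P$-orbit, defect and variation coincide. Set
$$\theta=\tfrac16(15W^2)^{-S},\qquad\Gamma=(3/\theta)^S,\qquad\xi=\theta/\Gamma,\qquad N=7W^2/\xi,$$
$$\eta_i=3\theta(15W^2)^{S-i},\qquad G_S=\Gamma,\qquad G_i=\Gamma\,(3C^2TG_{i+1})^N.$$
Note that $\eta_0=1/2$.

A *frame of size $i$* on $[a,b]$ is a list of $P$-orbits $\phi^1,\dots,\phi^i$ on $[a,b]$ such that, for all $m\le i$ and $t\in[a,b]$,
$$\operatorname{var}(\phi^m)\le\xi,\qquad\|\phi_t^m\|\le2,\qquad\operatorname{dist}\big(\phi_t^m,\operatorname{span}(\phi_t^1,\dots,\phi_t^{m-1})\big)\ge\theta.$$
A frame restricts to a frame on any subinterval. If $v=\sum_m\alpha_m\phi_t^m$, then $|\alpha_i|\le\|v\|/\theta$ and $\|v-\alpha_i\phi^i_t\|\le3\|v\|/\theta$. Iterating gives
$$\|v\|\le2\quad\Longrightarrow\quad\sum_m|\alpha_m|\le\Gamma.\tag{7}$$

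**Claim.** Let $0\le i\le S$. Suppose $[a,b]$ has a frame of size $i$ whose orbits have cost at most $B$. Let $y\in\mathcal X_a$ have $\|y\|\le1$ and $\operatorname{cost}(y)\le B$. Then some path on $[a,b]$ starts at $y$ and has defect at most $\eta_i$ and cost at most $G_iB$.

We use downward induction on $i$ and build the path from left to right. Suppose it is built up to a time $t_0<b$, with defect at most $1/2$. Let $z=u_{t_0}$, so that $\|z\|\le3/2$ by (6). There are two moves.

**Capture.** Suppose $z$ is within $2\theta$ of the span of the frame at $t_0$. Let $\sum_m\alpha_m\phi_{t_0}^m$ be a nearest point, which has norm at most $2$. Finish the path by setting $u_t=\sum_m\alpha_m\phi_t^m$ for $t>t_0$. By (7), these vectors have cost at most $\Gamma B$, and the added defect is at most $2\theta+\Gamma\xi=3\theta$.

A frame of size $S$ spans the space, so capture proves the claim for $i=S$. Now let $i<S$.

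**Round.** If capture does not apply, let $\psi$ be the $P$-orbit of $z$. Let $t_1\in[t_0,b]$ be the largest time such that $(\phi^1,\dots,\phi^i,\psi)$ is a frame on $[t_0,t_1]$. For $t_0\le t<t_1$, put
$$\lambda_t=\|D\psi_t\|+\xi/T,\qquad\text{so that}\quad\sum_t\lambda_t\le2\xi.$$
Apply the claim for $i+1$ to $D\psi_t/\lambda_t$ on $[t+1,t_1]$, and multiply the result by $\lambda_t$. This gives a path $u^{(t)}$ that starts at $D\psi_t$ and has defect at most $\lambda_t\eta_{i+1}$. Define
$$u_{t'}=\psi_{t'}+\sum_{t_0\le t<t'}u_{t'}^{(t)},\qquad t_0\le t'\le t_1.$$
Since $\psi_{t+1}+D\psi_t=Q\psi_t$, the round adds defect at most $2\xi\eta_{i+1}\le\xi$.

If $t_1=b$, we are finished. Otherwise, end the round with $u_{t_1+1}=Qu_{t_1}$, which adds no defect. Call the round *full* if $\psi$ has variation greater than $\xi$ on $[t_0,t_1+1]$.

Suppose $t_1<b$ and the round is not full. By (6), $\|\psi_{t_1+1}\|\le3/2+\xi\le2$. Maximality of $t_1$ then forces $\psi_{t_1+1}$ to be within $\theta$ of the span of the original frame. Both $\psi_{t_1+1}$ and $u_{t_1+1}$ are within $\xi$ of the $Q$-orbit of $z$. So $u_{t_1+1}$ is within $\theta+2\xi\le2\theta$ of that span, and either the path is complete or capture follows. Hence every round but the last is full.

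**Number of rounds.** Consider a full round, let $q$ be the $Q$-orbit of $z$, and compute variations on $[t_0,t_1+1]$. The difference $q-\psi$ is the sum of the $P$-orbits of the vectors $Dq_t$. By (A2),
$$\xi<\operatorname{var}(\psi)\le(1+W)\operatorname{var}(q)\le2W\operatorname{var}(q).$$
Applying (6) to $u-q$ gives $\operatorname{var}(u-q)\le2W\xi\eta_{i+1}$. Since $\eta_{i+1}\le1/(30W^2)$, the round contributes at least $\xi/(4W)$ to $\operatorname{var}(u)$.

While the total defect is at most $1/2$, (6) bounds the total variation by $3W/2$. So at most $6W^2/\xi$ full rounds have occurred. After one more round, the total defect is at most
$$(6W^2/\xi+1)\cdot2\xi\eta_{i+1}\le14W^2\eta_{i+1}\le1/2.$$
The defect hypothesis therefore persists, and there are at most $N$ rounds. Including capture, the final defect is at most $14W^2\eta_{i+1}+3\theta\le\eta_i$.

**Cost.** Suppose the frame and the path built so far have cost at most $B'$. By (A3), $\psi$ has cost at most $B'$, and $D\psi_t/\lambda_t$ has cost at most $CTB'/\xi$. The recursive calls may thus use the cost bound $CTB'/\xi$. The vectors produced by the round then have cost at most
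$$C\big(B'+2\xi\cdot G_{i+1}CTB'/\xi\big)\le3C^2TG_{i+1}B'.$$
With at most $N$ rounds and one capture, the total cost is at most $G_iB$. This proves the claim.

**Refinement.** We have $\Gamma,N\le W^{cS^2}$, and so
$$\log G_0\le(2N)^S\log(3C^2T\Gamma)\le W^{cS^3}\log(CT).$$
By the claim for $i=0$ and homogeneity, every $y\in\mathcal X_t$ of finite cost starts a path on $[t,T]$ with defect at most $\|y\|/2$ and cost at most $G_0\operatorname{cost}(y)$.

Begin with $u=0$. Its residuals $\rho_t=y_t+Qu_{t-1}-u_t$ have total norm at most $T$. For each $t$, add to $u$ such a path started at $\rho_t$, extended by zero before time $t$. The new residuals come only from the defects of the added paths, so their total norm is at most half the old one. If $u$ had cost at most $B$, with $B\ge1$, then $\operatorname{cost}(\rho_t)\le3CB$, and the new cost is at most $4CTG_0B$. Repeating this $\lceil\log_2(T/\epsilon)\rceil$ times proves the proposition. ∎

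### B.4 Proof of Theorem 1

(a) Let $T=H$ and $\mathcal X_t=L^p(d^e_{H+1-t})$, with the cost (2). Condition (A1) is Jensen's inequality, and (A2) is Lemma 3.

For (A3), suppose $g(f_{h+1})$ represents $u$ in the sense of (2). Given $s_{h+1}$, the future $f_{h+1}$ is independent of $(s_h,x_h)$. Hence the functions
$$g(f_{h+1}),\qquad\mu_h\,g(f_{h+1}),\qquad(\mu_h-1)\,g(f_{h+1})$$
of $f_h$ represent $Pu$, $Qu$ and $Du$, respectively.

Take $y_t=\bar r_{H+1-t}$. The function $\mu_hr_h$ represents $\bar r_h$, so $\|y_t\|\le1$ and $\operatorname{cost}(y_t)\le C$. Apply Proposition 4, and let $V$ at step $H+1-t$ be a cheapest representation of $u_t$. The residuals in the proposition are exactly $\mathcal B^{\mathcal S}V$, and the $L^1$ norm is at most the $L^p$ norm. Finally, $W^{cS^3}\log(CH)\le\kappa(S)$ for a suitable constant in $\kappa$.

(b) Fix $h$. Add to the state a label $j$, drawn uniformly from $\mathcal S_h$, which never changes and affects nothing. The new chain has at most $S^2$ states per step and satisfies Assumption 1. Let $y(j,s_h)=\mathbf 1\{s_h=j\}$.

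For a function $u$ at step $i\le h$, now let $\operatorname{cost}(u)$ be the least $\|g\|_\infty$ such that
$$\mathbb E_b\big[g(x_i,\dots,x_{h-1})\,y(j,s_h)\,\big|\,j,s_i\big]=u(j,s_i)\quad\text{for all }j,s_i.$$
Conditions (A1)–(A3) hold as before, and $\operatorname{cost}(y)\le1$. Apply Proposition 4 with $T=h$, $y_1=y$, all other $y_t=0$, and accuracy $\epsilon/S$. By (A1), $\|u_T-Q^{h-1}y\|\le\epsilon/S$.

A cheapest representation of $u_T$ is a function $w(\tau_h)$ obeying the stated bound. Averaging over $s_1$ gives
$$\frac1{|\mathcal S_h|}\sum_j\big|\mathbb E_b[w(\tau_h)\mathbf 1\{s_h=j\}]-d_h^e(j)\big|\le\epsilon/S.$$
Conditioning on $\tau_h$ replaces the indicator by $\mathbf b_j(\tau_h)$, which proves (b). ∎

## C Proof of Theorem 5

**Compression.** The compressed symbols and the original latent states form a weighted chain $M^\star$ with weights $\tilde\mu_h$ and rewards $\tilde r_h$. Given the episode, $\tilde\mu_h$ has mean $\mu_h$, and $\tilde\mu_h\tilde r_h$ has mean $\mu_hr_h$. So $P$, $Q$ and $\bar r_h$ are unchanged. Thus $M^\star\in\mathcal M$, and its value is $J$.

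**Close laws have close values.** For $M\in\mathcal M$, let $J_M$ be its value and $\mathbb P_M$ its behavior law on symbol sequences. Given $M,M'\in\mathcal M$, form the chain that chooses one of them by a hidden fair coin. It has at most $2S$ states per step and satisfies Assumption 1.

Theorem 1(a), with accuracy $\epsilon/8$, gives a function $V$ for this chain with $\|V\|_\infty\le B:=(16H/\epsilon)^{\kappa(2S)}$. Its total expected absolute residual within each component is at most $\epsilon/4$. Applying (1) in both components,
$$|J_M-J_{M'}|\le\epsilon/2+B\,\|\mathbb P_M-\mathbb P_{M'}\|_1.\tag{8}$$

**The net.** Let $\gamma=\epsilon/(14B)$. After padding with unreachable states, each member of $\mathcal M$ is described by at most $5HS^2$ probabilities. If two descriptions differ by at most $\gamma/(5HS)$ in each coordinate, replacing one kernel at a time shows that their laws differ by at most $\gamma$ in $L^1$. Divide the parameter cube into cells of this side length, and choose one member of $\mathcal M$ from each cell that contains one. This gives a $\gamma$-net $\mathcal N\subset\mathcal M$ with
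$$\log|\mathcal N|\le5HS^2\log(1+5HS/\gamma).$$

**Estimation.** Let $\mathcal Y$ consist of the sets $\{x:\mathbb P_M(x)>\mathbb P_{M'}(x)\}$ for $M,M'\in\mathcal N$, and let $\mathbb P_n$ be the empirical law. The minimum distance estimate $\widehat M\in\mathcal N$ minimizes $\max_{A\in\mathcal Y}|\mathbb P_M(A)-\mathbb P_n(A)|$. It satisfies (Devroye and Lugosi, 2001, Theorem 6.3)
$$\|\mathbb P_{\widehat M}-\mathbb P_{M^\star}\|_1\le3\min_{M\in\mathcal N}\|\mathbb P_M-\mathbb P_{M^\star}\|_1+4\max_{A\in\mathcal Y}|\mathbb P_n(A)-\mathbb P_{M^\star}(A)|.$$
By Hoeffding's inequality, the right side is at most $7\gamma$ with probability at least $1-\delta$ once
$$n\ge\frac{\log(2|\mathcal N|^2/\delta)}{2\gamma^2}.$$
Then (8) gives $|\widehat J-J|\le\epsilon$. This sample size is at most $\mathrm{poly}(B,H,S,1/\epsilon)\log(2/\delta)$, which has the stated form. ∎

## D Proofs for Section 6

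In each construction, two POMDPs have values at least $1/4$ apart. An estimator with error at most $1/10$ and confidence $2/3$ distinguishes them. Their $n$-episode laws must therefore be at total variation distance at least $1/3$.

### D.1 Proof of Theorem 6

A *machine* is a time-inhomogeneous Markov chain that reads one input bit per step and emits an output bit with its last transition. Let $b$ and $e$ denote i.i.d. inputs with means $1/2$ and $1/4$, respectively.

**Lemma 8.** For all large $\ell$, there is a machine with at most $12$ states per step and $m\le\exp(3^\ell)$ inputs such that:

1. At each step, its state probabilities under $b$ and $e$ are within a factor $100$ of each other.
2. Its output has mean $1/2$ under $b$ and mean $1/4$ under $e$.
3. As a multilinear polynomial in the variables $1-2x_i$, the function $\mathbb E[1-2\cdot\mathrm{output}\mid x_1,\dots,x_m]$ has no monomial of degree below $k=\lfloor(4/3)^\ell\rfloor$.

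*Proof.* A state consists of a sign $\sigma\in\{\pm1\}$ and one of six statuses. The status is *dead*, *done* or *alive*, and an alive status includes a lane (*main* or *side*) and a flag (*immune* or *exposed*). Operations that read no input are merged into the preceding transition or the initial distribution.

**Blocks.** At the start of a block, an alive machine chooses its lane uniformly. If it is exposed and chooses the side lane, it redraws $\sigma$ uniformly. It then reads $\ell$ pairs of inputs $(x,x')$.

- On $x$, a machine in the main lane moves to the side lane with probability $1/4$. A machine already in the side lane dies if $x=0$.
- On $x'$ in the $j$th pair, an alive machine dies with probability $\lambda_jx'$, where $\lambda_j$ is chosen below.

Let $q$ be the input mean, and let $\rho_j$ be the ratio of side-lane to main-lane probability after $j$ pairs. Then
$$\rho_0=1,\qquad\rho_{j+1}=(4q\rho_j+1)/3.$$
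So $\rho_j=1$ under $b$, and $\rho_j\in[1/2,1]$ under $e$.

The conditional probability of surviving the next $x$ is $(1+q\rho_j)/(1+\rho_j)$. This equals $3/4$ under $b$ and lies in $[5/8,3/4]$ under $e$. As $\lambda$ ranges over $[0,1]$, the ratio $(1-\lambda/4)/(1-\lambda/2)$ ranges over $[1,3/2]$. We can therefore choose each $\lambda_j$ so that the pair has the same survival probability under both laws. This probability is at least $3/8$.

Given survival of the block, the probability of having started it in the side lane is $(4q/3)^\ell/(1+\rho_\ell)$. This equals $\frac12(2/3)^\ell$ under $b$ and is at most $3^{-\ell}$ under $e$.

**Rounds.** A round consists of $2^\ell$ blocks. Given survival, the blocks are independent. The probability $\beta$ that none of them starts in the side lane therefore satisfies
$$\beta_b\le\exp\big(-\tfrac12(4/3)^\ell\big),\qquad\beta_e\ge1-(2/3)^\ell.$$
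At the start of a round, with probability $\omega=\beta_b/(1+\beta_b)$, the machine flips $\sigma$ and is immune for that round. Otherwise it is exposed. Neither the flag nor the sign affects survival. So, given survival, the round multiplies the mean of $\sigma$ by $(1-\omega)\beta-\omega$. This factor is exactly $0$ under $b$, and at least $1-(2/3)^\ell-2\beta_b$ under $e$.

**Attempts.** An attempt draws a fresh $\sigma$ with mean $4/5$ and runs $k$ rounds. Its survival probability $\alpha$ is the same under both laws, and $\alpha\ge\exp(-k\ell2^\ell)$.

The machine has $\lceil3/\alpha\rceil$ consecutive slots for attempts. If it dies, it waits for the next slot and tries again. If it survives an attempt, it becomes done and keeps its sign. Its final sign is $\sigma$ if it is done, and uniform otherwise. For large $\ell$, the number of inputs is
$$m=2k\ell2^\ell\lceil3/\alpha\rceil\le\exp(3^\ell).$$

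**Property 2.** The final sign has mean $0$ under $b$. Under $e$, its mean is at least
$$(1-e^{-3})\cdot\tfrac45\cdot\big(1-k(2/3)^\ell-2k\beta_b\big),$$
which exceeds $1/2$ for large $\ell$. Replace the final sign by a uniform one with the fixed probability that makes this mean exactly $1/2$. Output $1$ if the resulting sign is $-1$, and $0$ otherwise.

**Property 3.** Given the inputs, each round multiplies $\mathbb E[\sigma\mathbf 1\{\text{alive}\}]$ by a function of that round's inputs alone. This function has mean zero under $b$, so it has no constant term. The conditional mean of the final sign is a sum over slots. Each summand is a product of $k$ such functions and a function of earlier inputs, all on disjoint sets of variables. Every monomial thus has degree at least $k$.

**Property 1.** Given the status, each sign has probability in $[1/10,9/10]$. Given that the machine is alive, each lane has probability in $[1/3,2/3]$, and the flag is independent of the lane with the same law under $b$ and $e$.

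The probabilities of alive, dead and done agree under the two laws between pairs. In the middle of a pair, the alive probabilities are within a factor $6/5$. The dead probabilities are within a factor $4$, since each is at least a quarter of the probability of not being done. The overall ratio is at most $9\cdot2\cdot4<100$. ∎

**Composition.** Let both policies choose i.i.d. actions in $\{0,1\}$, with $\pi_b(1)=1/2$ and $\pi_e(1)=1/8$. Then $\mu_h\in\{1/4,7/4\}$.

The level-$0$ machine has one state and reads one action. It outputs that action with probability $2/3$ and a fair bit otherwise. Its output has mean $1/2$ under $\pi_b$ and $1/4$ under $\pi_e$.

The level-$(j+1)$ machine runs the level-$j$ machine $m$ times in succession, each time from a fresh start, and feeds the outputs to the machine of Lemma 8. By Property 2 and induction, these inputs have law $b$ under $\pi_b$ and law $e$ under $\pi_e$. Under either policy, the outer state is independent of the state of the current inner run. Thus level $d$ has length $m^d$, at most $12^d$ states per step, and state density ratios in $[100^{-d},100^d]$.

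Let $g_j=\mathbb E[1-2\cdot\mathrm{output}\mid\text{actions}]$ at level $j$, and let $v_j=\mathbb E_b[g_j^2]$. Then $v_0=4/9$. Let $c_I$, for $I\subseteq[m]$, be the coefficients of the polynomial in Property 3. Parseval's identity gives $\sum_Ic_I^2\le1$.

Given the actions, the inner outputs are independent. So $g_{j+1}$ is that polynomial evaluated at $m$ copies of $g_j$. Under $\pi_b$, these copies are independent and have mean zero. Therefore
$$v_{j+1}=\sum_{|I|\ge k}c_I^2\,v_j^{|I|}\le v_j^k,\qquad\text{and hence}\qquad v_d\le(4/9)^{k^d}.$$

**The two POMDPs.** Take the largest $\ell$ with $d\,3^\ell<\log H$, so that $m^d<H$. Since $4/3>3^{1/4}$, we have $k\ge(\log H)^{1/4}$ for large $H$.

Both POMDPs run the level-$d$ machine and then hold its output until step $H$. Observations are constant and rewards are zero before that step. At step $H$, the first POMDP shows the output and the second shows an independent fair bit. The shown bit is the reward. Both satisfy Assumption 1, and their values are $1/4$ and $1/2$.

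For one episode, the KL divergence of the first behavior law from the second is at most the $\chi^2$ divergence, which equals $v_d$. Pinsker's inequality then requires $\sqrt{nv_d/2}\ge1/3$. For large $H$, this gives
$$n\ge\tfrac29(9/4)^{k^d}\ge2^{(\log H)^{d/4}}.\qquad∎$$

### D.2 Proof of Proposition 7

The two POMDPs hold a hidden sign whose initial mean is $1/2$ in one and $-1/2$ in the other. The first $H-1$ steps are divided into blocks of length $\ell$. A flag records whether all actions so far in the current block were $1$. If all $\ell$ actions of a block are $1$, the sign is redrawn uniformly. The sign is observed only at step $H$, where the reward is $1$ if it is positive. Both policies choose i.i.d. actions, and $\pi_b(1)=1/2$.

Given the flag, each sign has probability in $[1/4,3/4]$ under either policy. The two values differ by $\frac12\Pr_e(\text{no redraw})$. The one-episode behavior laws are at total variation distance at most $\Pr_b(\text{no redraw})$.

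For (a), take $\ell=1$ and $\pi_e(1)=0$, so that no flag is needed. The probability of no redraw is $1$ under $\pi_e$ and $2^{-(H-1)}$ under $\pi_b$. Hence $n\ge2^{H-1}/3$.

For (b), take $\pi_e(1)=1/4$ and $4^\ell/2$ blocks. After $j$ steps of a block, the flag is on with probability $2^{-j}$ under $\pi_b$ and $4^{-j}$ under $\pi_e$. This gives $d_h^e/d_h^b\in[2^{-\ell}/3,6]$. The probability of no redraw is at least $1/2$ under $\pi_e$ and at most $\exp(-2^{\ell-1})$ under $\pi_b$. Hence $n\ge\frac13\exp(2^{\ell-1})$. ∎
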